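# A SHORT PROOF OF THE GOWDA–SEIDMAN THEOREM ON GENERALIZED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Gowda and Seidman proved that a feasible linear complementarity problem over a thin cone in a real Hilbert space has a nonempty, weakly compact solution set, provided that the operator is copositive plus, its quadratic form is weakly lower semicontinuous on the cone, and a nondegeneracy condition holds. We prove this theorem under the same hypotheses by a change of variables. The solution set is exhibited as a continuous image of the solution set of one explicit variational inequality on a weakly compact convex set. Existence and compactness then follow together from Brouwer's theorem, with no approximating sequence and no boundedness argument.

**Key Words:** Linear complementarity problem, copositive plus, thin cone, homogenization, variational inequality.

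## 1 Introduction

Let $\mathcal K$ be a closed convex cone in a real Hilbert space $\mathcal H$, let $\mathbf T$ be a bounded linear operator on $\mathcal H$, and let $q\in\mathcal H$. The *Generalized Linear Complementarity Problem* $GLCP(\mathbf T,\mathcal K,q)$ asks for an $x$ with

$$x\in\mathcal K,\qquad \langle \mathbf Tx+q,k\rangle\ge 0\quad(k\in\mathcal K),\qquad \langle \mathbf Tx+q,x\rangle=0 .$$

For the nonnegative orthant and a copositive plus matrix, Lemke [12] showed that a feasible problem is solvable. The main result of Gowda and Seidman [10, Theorem 4.1], restated as Theorem 4.1 below, extends this to thin cones under semicontinuity and nondegeneracy assumptions.

The proof in [10] transfers Lemke's theorem to polyhedral cones and exhausts $\mathcal K$ by a sequence of them. It bounds the resulting solutions by studying a weak limit of $x_n/\|x_n\|$, takes a second weak limit to obtain a solution, and repeats the first limit argument to bound the solution set. The authors note that Fan's minimax inequality [5] gives another route; see Gowda [6]. The shortest argument known to us replaces the polyhedral cones by truncations of $\mathcal K$ and applies Fan's inequality to each. It still needs a sequence of auxiliary problems and the normalization argument, once for existence and once for boundedness. Normalization is also the standard tool in degree-theoretic treatments; see, e.g., [4,7].

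The proof given here dispenses with this asymptotic analysis. Thinness supplies a weakly continuous seminorm $p$ that dominates the norm on $\mathcal K$. We solve a single variational inequality, on $\{z\in\mathcal K:p(z)\le 1\}$, for the map

$$F(z)=\mathbf Tz+\bigl(1-p(z)+\langle q,z\rangle^+\bigr)q .$$

The solutions of the $GLCP$ are then exactly the points $z/(1-p(z))$, where $z$ solves this inequality. The only outside results needed are Brouwer's theorem and the weak compactness of bounded closed convex sets.

Several ingredients are old. Homogenizing $\mathbf Tx+q$ to $\mathbf Tz+tq$ on a compact set is used for computational purposes by Pardalos and Rosen [15] and by Kojima and Tunçel [11]; compare the homogeneous model of Andersen and Ye [1]. Passing from a variational inequality on a truncated cone to a complementarity problem is classical (Eaves [3], Moré [14]). Our use of feasibility is taken from [10]. What we have not seen elsewhere is the coefficient $1-p(z)+\langle q,z\rangle^+$, which makes the two problems exactly equivalent under the hypotheses of the theorem. (We know [6] only through its announcement in [10], and have not compared it line by line.)

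Sec. 2 fixes the terminology, and Sec. 3 contains the fixed point argument. The main theorem is proved in Sec. 4, which completes the proof. Sec. 5 gives two examples, Sec. 6 derives a perturbation result from the same construction, and Sec. 7 comments on reflexive spaces.

## 2 Preliminaries

We write $a^+=\max\{a,0\}$ for real $a$, $\mathbf T^*$ for the adjoint of $\mathbf T$, and

$$\mathcal K^*=\{w\in\mathcal H:\langle w,k\rangle\ge0\text{ for all }k\in\mathcal K\}.$$

The following definitions are those of [10].

- $GLCP(\mathbf T,\mathcal K,q)$ is *feasible* if $\mathbf Tx_0+q\in\mathcal K^*$ for some $x_0\in\mathcal K$.
- $\mathbf T$ is *copositive plus* on $\mathcal K$ if $\langle\mathbf Tk,k\rangle\ge0$ for every $k\in\mathcal K$, and $\mathbf T^*k=-\mathbf Tk$ for those $k\in\mathcal K$ at which equality holds.
- $\mathcal K$ is *thin* if it is separable and some weak neighbourhood of $0$ misses $\{k\in\mathcal K:\|k\|=1\}$.

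We abbreviate "lower semicontinuous" to *lsc*.

## 3 An Existence Result for Weakly Compact Convex Sets

The following is a special case of Fan's inequality [5]. We include the standard proof, in the style of Browder [2].

**Lemma 3.1** *Let $\mathcal C\subset\mathcal H$ be nonempty, convex and weakly compact. Let $F:\mathcal C\to\mathcal H$ be norm continuous, and suppose that $z\mapsto\langle F(z),z-y\rangle$ is weakly lsc on $\mathcal C$ for each $y\in\mathcal C$. Then*

$$\mathcal S=\{z\in\mathcal C:\langle F(z),z\rangle\le\langle F(z),y\rangle\text{ for all }y\in\mathcal C\}$$

*is nonempty and weakly compact.*

**Proof:** Each $y$ imposes a weakly closed condition on $z\in\mathcal C$. So $\mathcal S$ is weakly compact, and it suffices to satisfy the conditions for finitely many points $y_1,\dots,y_m$. If this is impossible, the continuous functions $g_i(z)=\langle F(z),z-y_i\rangle^+$ have no common zero in $\mathcal C$. By Brouwer's theorem, the map

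$$z\mapsto \sum_i g_i(z)y_i\Big/\sum_i g_i(z)$$

has a fixed point $z$ in the convex hull of the $y_i$. There $\sum_i g_i(z)(z-y_i)=0$. Taking the inner product with $F(z)$ gives $\sum_i g_i(z)^2=0$, a contradiction. ∎

## 4 The Existence Result for a Thin Cone

**Theorem 4.1** (Gowda and Seidman [10]) *Let $GLCP(\mathbf T,\mathcal K,q)$ be feasible, and assume:*

*(i) $\mathbf T$ is copositive plus on $\mathcal K$;*

*(ii) $x\mapsto\langle\mathbf Tx,x\rangle$ is weakly lsc on $\mathcal K$;*

*(iii) $\mathcal K$ is thin;*

*(iv) the only $k\in\mathcal K$ with $\mathbf Tk\in\mathcal K^*$ and $\langle\mathbf Tk,k\rangle=\langle q,k\rangle=0$ is $k=0$.*

*Then its solution set is nonempty and weakly compact.*

**Proof:** By (iii), there are $e_1,\dots,e_n\in\mathcal H$ such that the weakly continuous seminorm $p(x)=\max_i|\langle e_i,x\rangle|$ is at least $1$ at every unit vector of $\mathcal K$. Thus $\|k\|\le p(k)$ on $\mathcal K$. Put

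$$\mathcal C=\{z\in\mathcal K:p(z)\le1\},\qquad t(z)=1-p(z)+\langle q,z\rangle^+,\qquad F(z)=\mathbf Tz+t(z)q .$$

The set $\mathcal C$ contains $0$ and is bounded, closed and convex, hence weakly compact. Lemma 3.1 applies, because $\langle F(z),z-y\rangle$ is $\langle\mathbf Tz,z\rangle$ plus a weakly continuous function of $z$. So the set $\mathcal S$ of those $z\in\mathcal C$ with

$$\langle F(z),z\rangle\le\langle F(z),y\rangle\qquad(y\in\mathcal C)\tag{4.1}$$

is nonempty and weakly compact. Fix $z\in\mathcal S$.

*(a) We have $\langle q,z\rangle\le0$, and so $t(z)=1-p(z)$.* Taking $y=0$ in (4.1) gives $\langle\mathbf Tz,z\rangle+t(z)\langle q,z\rangle\le0$. If $\langle q,z\rangle>0$, then $t(z)>0$, and the left side is positive by (i).

*(b) We have $p(z)<1$.* Otherwise $t(z)=0$, so (i) and (4.1) give

$$0\le\langle\mathbf Tz,z\rangle\le\langle\mathbf Tz,y\rangle\qquad(y\in\mathcal C).$$

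Since $\mathcal C$ contains $0$ and generates $\mathcal K$, we get $\langle\mathbf Tz,z\rangle=0$ and $\mathbf Tz\in\mathcal K^*$. By (i), $\mathbf T^*z=-\mathbf Tz$. For a feasible $x_0$, therefore,

$$\langle q,z\rangle=\langle\mathbf Tx_0+q,z\rangle+\langle\mathbf Tz,x_0\rangle\ge0 .\tag{4.2}$$

Now (a) and (iv) give $z=0$, contrary to $p(z)=1$.

*(c) The point $x=z/(1-p(z))$ solves the $GLCP$.* By (b), for each $k\in\mathcal K$ we may take $y=z+\varepsilon k$ in (4.1) with small $\varepsilon>0$. Hence $F(z)\in\mathcal K^*$, and then $y=0$ gives $\langle F(z),z\rangle=0$. By (a), $\mathbf Tx+q=F(z)/(1-p(z))$, so $x$ is a solution.

Conversely, let $x$ be any solution, and put $z=x/(1+p(x))\in\mathcal C$. Since $\langle q,x\rangle=-\langle\mathbf Tx,x\rangle\le0$, we have $t(z)=1-p(z)=1/(1+p(x))$. Thus $F(z)=t(z)(\mathbf Tx+q)$ lies in $\mathcal K^*$ and is orthogonal to $z$. Hence $z\in\mathcal S$, and $x=z/(1-p(z))$.

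The solution set is therefore the image of the nonempty weakly compact set $\mathcal S$ under the weakly continuous map $z\mapsto z/(1-p(z))$. ∎

**Remarks on the Hypotheses of Theorem 4.1**

(1) The proof does not use separability. When $\mathcal K$ is separable, as in (iii), the weak topology on $\mathcal C$ is metrizable. The proof therefore also covers the reading of (ii) as sequential lower semicontinuity.

(2) Feasibility and the "plus" part of (i) enter only in (4.2). Both can be dropped if (iv) is strengthened to exclude every nonzero $k\in\mathcal K$ with $\mathbf Tk\in\mathcal K^*$, $\langle\mathbf Tk,k\rangle=0$ and $\langle q,k\rangle\le0$. For the orthant this is a known result on copositive problems; see [8] and [7, Theorem 7.1].

## 5 Examples

**Example 1.** This example explains the term $\langle q,z\rangle^+$. Take $\mathcal H=\mathbb R$, $\mathcal K=\mathbb R_+$, $\mathbf T=0$, $q=1$ and $p(z)=|z|$. Theorem 4.1 applies, and the only solution is $0$. Plain homogenization would give $F(z)=1-z$ on $[0,1]$, for which (4.1) has the spurious solution $z=1$. With the extra term, $F\equiv1$ and $\mathcal S=\{0\}$.

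**Example 2.** Theorem 4.1 in turn implies Brouwer's theorem, so the fixed point tool used above is no stronger than the result. The construction is modelled on the imitation games of McLennan and Tourky [13].

Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and let $f:D\to D$ be continuous. Put

$$\varphi(x)=(1,x,\|x\|^2,f(x))\in\mathbb R\times\mathbb R^n\times\mathbb R\times\mathbb R^n .$$

The convex cone $\mathcal K$ generated by $\varphi(D)$ has a compact base, so it is closed. Let $q=(-1,0,0,0)$ and $\mathbf T(u_1,u_2,u_3,u_4)=(Mu_1,-2u_4,u_1,0)$, with $M$ so large that

$$\langle\mathbf T\varphi(x),\varphi(y)\rangle=M-2\langle f(x),y\rangle+\|y\|^2\ge1\qquad(x,y\in D).$$

Then each $\varphi(x)$ is feasible, and $\langle\mathbf Tk,k\rangle>0$ for nonzero $k\in\mathcal K$, so (i)–(iv) hold.

Let $u$ be a solution. Since $q\notin\mathcal K^*$, we have $u\ne0$, so $u=\sum_i\lambda_i\varphi(x_i)$ with $x_i\in D$ and $\lambda_i>0$. Put $\lambda=\sum_i\lambda_i$ and $c=\sum_i\lambda_if(x_i)/\lambda\in D$. The function

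$$y\mapsto\langle\mathbf Tu+q,\varphi(y)\rangle=\lambda\|y-c\|^2+\text{const}$$

is nonnegative on $D$ and vanishes at every $x_i$. Hence every $x_i$ equals $c$, and $c=f(c)$.

## 6 A Perturbation Result

Stability results of the following kind are usually obtained by degree theory [4,9], and we claim no priority for the statement.

**Theorem 6.1** *Under the hypotheses of Theorem 4.1, there is an $\varepsilon>0$ such that $GLCP(\mathbf T',\mathcal K,q')$ is solvable whenever $\|\mathbf T'-\mathbf T\|<\varepsilon$, $\|q'-q\|<\varepsilon$, and the bounded linear operator $\mathbf T'$ satisfies (ii).*

**Proof:** Keep $p$, $\mathcal C$, $t$ and $F$ from Sec. 4. The function $\sup_{y\in\mathcal C}\langle F(z),z-y\rangle$ is weakly lsc in $z$. By (b), it is positive on the weakly compact set $\mathcal B=\{z\in\mathcal C:p(z)=1\}$, so it is at least some $\delta>0$ there.

Let $\varepsilon=\delta/(4+2\|q\|)$ and $F'(z)=\mathbf T'z+t(z)q'$. For $z,y\in\mathcal C$ we have $\|z\|\le1$, $\|z-y\|\le2$ and $0\le t(z)\le1+\|q\|$. Hence

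$$|\langle F'(z)-F(z),z-y\rangle|\le(4+2\|q\|)\max\{\|\mathbf T'-\mathbf T\|,\|q'-q\|\}<\delta .$$

Thus no point of $\mathcal B$ satisfies (4.1) with $F'$ in place of $F$. Some $z\in\mathcal C$ does, by Lemma 3.1, and it has $p(z)<1$ and $t(z)>0$. As in (c), $F'(z)\in\mathcal K^*$ and $\langle F'(z),z\rangle=0$. So $z/t(z)$ solves $GLCP(\mathbf T',\mathcal K,q')$. ∎

**Remark on Theorem 6.1**

(3) Suppose that $\dim\mathcal H<\infty$, that $\mathbf T$ is copositive plus on $\mathcal K$, and that the solution set is nonempty and compact. Then (iii) holds, and (ii) holds for every operator. Condition (iv) holds too: if $x$ is a solution and $k$ satisfies the conditions in (iv), then $x+sk$ is a solution for all $s\ge0$, which forces $k=0$. Theorem 6.1 thus gives an affirmative answer to Problem 2 of [10].

## 7 Concluding Remarks

(4) Secs. 3 and 4 use the inner product only as a duality pairing. They remain valid for a reflexive Banach space $\mathcal X$, with $\mathbf T:\mathcal X\to\mathcal X^*$ bounded and linear and with $q,e_1,\dots,e_n\in\mathcal X^*$. Moreover, (4.2) needs only $\langle\mathbf Tz,x_0\rangle+\langle\mathbf Tx_0,z\rangle=0$. The same proof therefore gives a nonempty, weakly compact solution set under the hypotheses of [10, Remark 16], where the proof is omitted.

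## References

[1] E.D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem", *Mathematical Programming* 84 (1999) 375–399.

[2] F.E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces", *Mathematische Annalen* 177 (1968) 283–301.

[3] B.C. Eaves, "On the basic theorem of complementarity", *Mathematical Programming* 1 (1971) 68–75.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems* (Springer, New York, 2003).

[5] K. Fan, "A minimax inequality and applications", in: O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972) pp. 103–113.

[6] M.S. Gowda, "Complementarity problems over locally compact cones", *SIAM Journal on Control and Optimization* 27 (1989) 836–841.

[7] M.S. Gowda, "Polynomial complementarity problems", arXiv:1609.05267.

[8] M.S. Gowda and J.-S. Pang, "The basic theorem of complementarity revisited", *Mathematical Programming* 58 (1993) 161–177.

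[9] M.S. Gowda and J.-S. Pang, "Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory", *Mathematics of Operations Research* 19 (1994) 831–879.

[10] M.S. Gowda and T.I. Seidman, "Generalized linear complementarity problems", *Mathematical Programming* 46 (1990) 329–340.

[11] M. Kojima and L. Tunçel, "Some fundamental properties of successive convex relaxation methods on LCP and related problems", arXiv:math/0005229.

[12] C.E. Lemke, "On complementary pivot theory", in: G.B. Dantzig and A.F. Veinott, Jr., eds., *Mathematics of the Decision Sciences, Part I* (American Mathematical Society, Providence, RI, 1968).

[13] A. McLennan and R. Tourky, "From imitation games to Kakutani", working paper (2005).

[14] J.J. Moré, "Coercivity conditions in nonlinear complementarity problems", *SIAM Review* 16 (1974) 1–16.

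[15] P.M. Pardalos and J.B. Rosen, "Global optimization approach to the linear complementarity problem", *SIAM Journal on Scientific and Statistical Computing* 9 (1988) 341–353.
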